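# CIRCULANT GAUSSIAN INITIALIZATION OF MULTI-LAYER RELU NETWORKS: A SHARP LIMIT ON DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A circulant matrix can be applied to a vector in nearly linear time. In their work on subquadratic training, Song, Zhang and Zhang proposed circulant Gaussian initial weights as a route to faster algorithms with provable guarantees. We determine the reach of this proposal for the unshifted ReLU. At width $m$, the hidden vector of any fixed input becomes exactly zero after $\Theta((\log m)^{\gamma})$ layers in expectation, where $\gamma=1.69\ldots$ solves $2^{\gamma}\Gamma(\gamma+\frac12)=2\sqrt{\pi}$. Gradient-based training of $L$ layers on a fixed data set therefore needs width $\exp(\Omega(L^{1/\gamma}))$. This is tight: at width $\exp(O(L^{1/\gamma}))$, Gauss-Newton training of the last layer, with its input normalized, converges for pairwise non-parallel data. We also find the exponent for every fixed number of circulant blocks. Finally, we show that centering the weights reduces the width needed for last-layer training to a polynomial.

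## 1 INTRODUCTION

The convergence theory of deep networks (Allen-Zhu et al., 2019) requires a large width $m$, and a product with one dense weight matrix costs $m^2$ operations. Song et al. (2024) obtain a subquadratic cost per iteration by making the hidden vectors sparse, but their initialization phase is still quadratic. Section 4 of the original version of their paper proposes an alternative: draw the initial matrices from a structured ensemble, such as circulant Gaussian matrices, that keeps enough randomness for a convergence proof.

There is good reason to expect this to work. Each row of a circulant Gaussian matrix has the same law as a row of a dense one, and such matrices have strong restricted isometry properties (Krahmer et al., 2014). The FFT would also remove the need for sparsity, so the ordinary ReLU could be used.

We show that the proposal works only up to a polylogarithmic depth, and we find that depth up to a constant factor. For comparison, an input survives $2^m$ layers in expectation in a dense ReLU network.

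**Our Contributions.**

- We determine the depth at which a circulant Gaussian ReLU network loses an input, and do the same for any fixed number of circulant blocks. This gives a stretched-exponential lower bound on the width.
- We match the bound by training the last layer, with the initialization and each iteration taking time nearly linear in $m$.
- We trace the obstruction to one Gaussian variable per block. Once it is removed, polynomial width suffices for last-layer training.

### 1.1 Our Result

The first layer is a dense $m\times d$ Gaussian matrix. Each later layer is a $B\times B$ array of independent circulant Gaussian blocks, and $B=1$ is the circulant case. We fix $B$, and the positive constants $c,C$ depend only on $B$. Let $\gamma=\gamma_B\in(1,2)$ be the solution of

$$2^{-B}\sum_{S=1}^{B}\binom BS\Big(\frac2S\Big)^{\gamma}\,\frac{\Gamma(S/2+\gamma)}{\Gamma(S/2)}=1. \tag{1}$$

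The *lifetime* $\tau$ of an input is the index of the first layer whose output is the zero vector.

**Theorem 1.1** (Lifetime, from Theorems B.3 and C.4)**.** *For every nonzero input, every $m\ge3$ and every $L\ge1$,*

$$\Pr[\tau\le L]\le \frac{CL}{(\log m)^{\gamma}},\qquad \Pr[\tau> L]\le 2\exp\Big(-\frac{cL}{(\log m)^{\gamma}}\Big).$$

*In particular, $\mathbb E[\tau]=\Theta((\log m)^\gamma)$.*

We have $\gamma_1\approx1.69$, $\gamma_2\approx1.37$ and $\gamma_B\to1$. So for large $m$, the ensemble with $B=2$ dies sooner than the one with $B=1$, although it has twice as many random parameters.

**Theorem 1.2** (Width lower bound, informal version of Corollary B.4)**.** *If $L\ge C(\log m)^\gamma\log(2n/\delta)$, then with probability at least $1-\delta$, the predictions on all $n$ training inputs vanish on a neighborhood of the initial weights. Gradient descent and Gauss-Newton then never move, whichever layers they train.*

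For a fixed data set with a nonzero label and $B=1$, these methods thus need $m\ge\exp(\Omega(L^{0.59}))$. The next theorem shows that the exponent $1/\gamma$ is the right one. Its parameter $\lambda$, defined in Section 2.2, is positive when no two inputs are parallel.

**Theorem 1.3** (Matching convergence, informal version of Theorem D.1)**.** *Train only the last layer, with its input normalized, by the Gram-Gauss-Newton method. Let $m\ge\mathrm{poly}(n,L,1/\lambda,1/\delta)$, and suppose that one of the following holds:*

1. *$B=1$ and $L\le c\delta(\log m)^\gamma$;*
2. *$B>1$ and $nL\le c\delta(\log m)^\gamma$;*
3. *every circulant block is centered to have zero row sums.*

*Then with probability at least $1-\delta$, we have $\|f_{t+1}-y\|_2\le m^{-1/5}\|f_t-y\|_2$ for all $t$. Initialization takes $O(nm(d+n+L\log m))$ time, and each iteration takes $O(n^2m)$ time.*

### 1.2 RELATED WORK

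**Fast Training.** The Gram-Gauss-Newton method was analyzed for one hidden layer by Cai et al. (2019), Zhang et al. (2019) and Brand et al. (2021). The revised arXiv version of Song et al. (2024) trains the last layer of a deep network. It already attains a cost per iteration that is linear in $m$, after an $O(m^2nL)$ initialization. The gain in Theorem 1.3 is that the initialization is nearly linear too. Our final convergence step is the activation-flip argument used in this line of work.

**Circulant Weights.** The constant vector is a known obstruction to circulant embeddings, and random column signs are the usual remedy (Hinrichs & Vybíral, 2011). Cheng et al. (2015) and Araujo et al. (2020) combine circulant layers with diagonal ones, and Ding et al. (2017) use block-circulant layers. Centering weights is also an established practice (Huang et al., 2017). We are not aware of an earlier result on the depth at which the obstruction becomes fatal.

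**Signal Propagation.** Lu et al. (2020) and Rister & Rubin (2021) bound the probability that a ReLU network is dead at initialization, using sign symmetry. In our ensembles, such arguments only place the lifetime between a constant and $2^{O(m)}$. Xiao et al. (2018) follow Fourier modes through convolutional networks with infinitely many channels, a limit in which no layer dies. Equation (1) is an instance of the equation for the tail exponent of a random recursion (Kesten, 1973; Goldie, 1991). We borrow the Hermite description of kernels from Daniely et al. (2016). The fact that centered activations preserve conditioning appears in Agarwal et al. (2021).

**Roadmap.** Section 2 defines the model, Section 3 outlines the proofs, and Section 4 lists open questions. Complete proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 NOTATIONS

Write $m=BN$ and $\phi(t)=t_+=\max\{t,0\}$. The variable $Z$ is a standard Gaussian, and $H_r$ is the orthonormal Hermite polynomial of degree $r$. For $v:\mathbb Z_N\to\mathbb R$, we write $\langle v\rangle$ for its average and $\widehat v(k)=\frac1N\sum_jv(j)e^{-2\pi\mathrm{i}jk/N}$. Norms and convolutions of functions of the frequency $k$ use counting measure. The entrywise product is $\circ$. We set $\kappa=2\gamma\in(2,4)$.

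### 2.2 Problem Setup

**Architecture.** The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $|y_i|\le1$. Set $h_0=x$ and $h_\ell=\phi(W_\ell h_{\ell-1})$. For $L\ge2$, the prediction is

$$f(W,x)=a^\top\phi\big(W_L\,h_{L-1}/\|h_{L-1}\|_2\big),$$

with value zero if $h_{L-1}=0$. The normalization is needed only for Theorem 1.3. Let $\lambda$ be the least eigenvalue of the correlation matrix of the $n$ variables $\phi(w^\top x_i)$, where $w\sim\mathcal N(0,I_d)$. If no two inputs are parallel, these functions of $w$ have their kinks on distinct hyperplanes, so $\lambda>0$.

**Initialization.** The vector $a$ is uniform in $\{\pm1\}^m$, and $W_1$ has independent $\mathcal N(0,2/m)$ entries. For $\ell\ge2$, each of the $B^2$ blocks of $W_\ell$ is an $N\times N$ circulant matrix generated by $N$ independent $\mathcal N(0,2/m)$ variables. In the *centered* ensemble, we subtract from each generating vector its average. Since $\phi$ is positively homogeneous, changing the variances would not change the lifetime.

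**Training.** Let $v_i=h_{i,L-1}/\|h_{i,L-1}\|_2$ and $u_i(t)=a\circ\mathbf 1[W_L(t)v_i>0]$, and let $f_t\in\mathbb R^n$ be the vector of predictions at time $t$. The Gram matrix is $G_t(i,i')=(u_i^\top u_{i'})(v_i^\top v_{i'})$, and the update is

$$\nu_t=G_t^{-1}(f_t-y),\qquad W_L(t+1)=W_L(t)-\sum_{i=1}^n\nu_{t,i}\,u_i(t)v_i^\top. \tag{2}$$

Only the initial weights are structured. The change in $W_L$ is stored in factored form.

**Statistics of a Hidden Vector.** Split $h$ into channels $h^1,\dots,h^B:\mathbb Z_N\to\mathbb R$, and put $\widetilde h^s=h^s-\langle h^s\rangle$. Define

$$\mu^2=\sum_s\langle h^s\rangle^2,\qquad \sigma^2=\sum_s\langle(\widetilde h^s)^2\rangle,\qquad R=\mu/\sigma.$$

If $h\ge0$ and $h\ne0$, then $R\in(0,\infty]$. When $\sigma>0$, the autocorrelation and the spectrum of $h$ are

$$\rho(j)=\sigma^{-2}\sum_s\langle\widetilde h^s(\cdot)\,\widetilde h^s(\cdot+j)\rangle,\qquad p(k)=\widehat\rho(k)=\sigma^{-2}\sum_s\big|\widehat{\widetilde h^s}(k)\big|^2 .$$

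The spectrum is a probability vector. We put $\rho^*=\max_{j\ne0}|\rho(j)|$. For several inputs, we put $K(i,i')=\sum_s\langle\widetilde h_i^s\widetilde h_{i'}^s\rangle/(\sigma_i\sigma_{i'})$. A prime on a statistic refers to the next layer.

## 3 TECHNIQUE OVERVIEW

### 3.1 LOWER BOUND

**Step 1: A shared bias.** Up to scale, the pre-activations of channel $s$ are $Rg_s+\xi_s(j)$. Here $g_s$ is one standard Gaussian shared by the whole channel, and $\xi_s$ has standard Gaussian coordinates. Since $\max\xi_s=O(\sqrt{\log m})$, the layer dies with constant probability once $R$ reaches $\sqrt{\log m}$.

**Step 2: A multiplicative walk.** For large $R$, a channel is almost linear if $g_s>0$ and almost silent otherwise. So $R^2$ is multiplied by roughly

$$Y=\frac{\sum_s(g_s)_+^2}{\#\{s:g_s>0\}},$$

where $Y=0$ if no $g_s$ is positive. Equation (1) says that $\mathbb E[Y^\gamma]=1$. This suggests that $R^2$ reaches $\log m$ about once in $(\log m)^\gamma$ layers.

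**Step 3: Convexity.** The coordinates of $\xi_s$ may be strongly dependent, so averages over a channel need not concentrate. We build a bounded potential that is convex in $R^{-2}$. Jensen's inequality then applies from every state.

### 3.2 MATCHING UPPER BOUND

**Step 1: The difficulty.** Survival does require concentration, and hence a spectrum that is spread out. Each circulant matrix makes the spectrum rougher. We cannot afford to lose a constant factor per layer, because the depth exceeds $\log m$.

**Step 2: The spectrum recovers.** We track $\|p\|_q$ for $q$ slightly above $1$, together with $\rho^*$. The linear part of the ReLU contracts both in expectation. The nonlinear part convolves $p$ with itself, and Riesz–Thorin interpolation shows that this gains a power of $\rho^*$. The resulting bounds do not deteriorate with depth.

**Step 3: Conditioning.** With concentration in hand, $\lambda_{\min}(K)$ loses only a polynomially small amount per layer. This is enough to train the last layer.

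## 4 DISCUSSION AND FUTURE DIRECTIONS

For the unshifted ReLU, no fixed number of circulant Gaussian blocks allows a width polynomial in the depth. For last-layer training, centering the blocks repairs this.

Three questions remain. First, can all layers of a centered circulant network be trained at polynomial width? Our lower bound covers all-layer training, but our convergence theorem does not. Second, what is the lifetime when the ReLU has a threshold that grows with $m$? Third, Remark B.5 shows that the number of blocks needed for survival at polynomial width is between $\Omega(\log L/\log\log L)$ and $O(\log L)$. Which is correct?

---

**Roadmap.** Section A collects tools and describes a single layer. Section B proves the lower bound on the width. Section C proves survival, and Section D proves convergence.

## A PRELIMINARIES AND PROBABILITY TOOLS

**Lemma A.1** (Standard tools; see Boucheron et al. (2013) and Janson (1997) for (a)–(c))**.**

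(a) *If $X$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}[X]\le\beta^2$ and $\Pr[|X-\mathbb EX|>t\beta]\le2e^{-t^2/2}$.*

(b) *If $Z,Z'$ are jointly Gaussian and standard with correlation $t$, then $\mathbb E[H_r(Z')\mid Z]=t^rH_r(Z)$.*

(c) *(Hypercontractivity) $\|\sum_r\alpha_rH_r(Z)\|_{L^4}^2\le\sum_r3^r\alpha_r^2$. A polynomial $X$ of degree $r$ in Gaussian variables has $\|X\|_{L^4}\le3^{r/2}\|X\|_{L^2}$.*

(d) *(Schur product theorem) If $K\succeq tI$ and $K'\succeq0$, then $K\circ K'\succeq t\,\mathrm{diag}(K')$.*

Expand $\phi(\theta+Z)=\sum_{r\ge0}\alpha_r(\theta)H_r(Z)$. Its mean is $M(\theta)=\alpha_0(\theta)$, and its variance is $V(\theta)=\sum_{r\ge1}\alpha_r(\theta)^2$.

**Fact A.2.** *For all $\theta$,*

$$\theta_+\le M\le\theta_++1,\qquad ce^{-\theta^2}\le V\le1,\qquad |V-\mathbf 1[\theta>0]|\le Ce^{-\theta^2/4}.$$

*For $\theta\ge0$ we have $V\ge c$. For $\theta\le0$ we have $M^2\le V$ and $\alpha_1^2\le(1-c)V$.*

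*Proof.* The bounds on $M$ and the bound $V\le1$ hold because $\phi$ is convex and $1$-Lipschitz. The third estimate follows from $\mathbb E(Z-|\theta|)_+^2\le e^{-\theta^2/2}$ and $\phi(t)=t+\phi(-t)$. As $V$ is positive and continuous, it also gives $V\ge c$ on $[0,\infty)$.

Let $\theta\le0$. Cauchy–Schwarz gives $M^2\le\frac12\mathbb E\phi(\theta+Z)^2$. Hence $V\ge M^2$, and

$$V\ge\tfrac12\mathbb E\phi(\theta+Z)^2\ge\tfrac12\Pr[Z>|\theta|+1]\ge ce^{-\theta^2}.$$

The ratio $\alpha_1^2/V$ is continuous and below $1$. By Cauchy–Schwarz it is at most $2\mathbb E[Z^2\mathbf 1_{Z>|\theta|}]$, which tends to $0$ as $\theta\to-\infty$. ∎

**Lemma A.3** (The exponent)**.** *Let $\Lambda(t)=\mathbb E[Y^t]$, where $g\sim\mathcal N(0,I_B)$. The equation $\Lambda(\gamma)=1$, which is Eq. (1), has a unique positive solution. It lies in $(1,2)$, and $\Lambda<1$ on $(0,\gamma)$. Moreover, $\gamma_B\to1$ as $B\to\infty$.*

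*Proof.* Given that $S\ge1$ coordinates of $g$ are positive, $Y$ has the law of $\chi^2_S/S$. This gives Eq. (1). The function $\Lambda$ is convex, with $\Lambda(0^+)=\Lambda(1)=1-2^{-B}$ and $\Lambda(2)=2^{-B}\sum_{S\ge1}\binom BS(1+2/S)>1$. This proves all but the last claim.

Fix $t>1$. The moment $\mathbb E(\chi_S^2/S)^t$ exceeds $1$, and it equals $1+t(t-1)/S+O(S^{-2})$ by Stirling's formula. So $\Lambda(t)\ge(1-2^{-B})(1+c_t/B)$ for some $c_t>0$ depending only on $t$. This exceeds $1$ for large $B$. ∎

**Lemma A.4** (One layer)**.** *Let $W$ be block-circulant Gaussian, and fix $h$ with $\mu,\sigma>0$. Then*

$$(Wh)^s=\sqrt{2/B}\,\sigma\,(\theta_s+\xi_s),\qquad\theta=Rg,$$

*where $g\sim\mathcal N(0,I_B)$. The $\xi_s$ are independent centered stationary Gaussian vectors with covariance $\rho$, and $\langle\xi_s\rangle=0$.*

*For several inputs, the family of all $g_i$ is independent of the family of all $\xi_i$, and $\mathbb E[\xi_{i,s}(j)\xi_{i',s}(j)]=K(i,i')$. In the centered ensemble the same holds with $\theta=0$. If $\sigma=0$, then $(Wh)^s=\sqrt{2/B}\,\mu g_s$.*

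*Proof.* Let $w_{ss'}$ generate block $(s,s')$. Then

$$(Wh)^s(j)=\sum_{s'}\langle h^{s'}\rangle\sum_tw_{ss'}(t)+\sum_{s',t}w_{ss'}(t)\,\widetilde h^{s'}(j-t).$$

The first term depends only on the sums of the generating vectors. The second depends only on their centered parts, so the two are independent. The first has variance $(2/B)\mu^2$. The second has covariance $(2/B)\sigma^2\rho$ and sums to zero over $j$. The covariance between two inputs is computed in the same way. ∎

The statistics $R,p,\rho,K$ are scale invariant. From now on we drop the scale and take $h'^s=\phi(\theta_s+\xi_s)$. For $\theta\in\mathbb R^B$, define

$$D=\sum_sV(\theta_s),\qquad F_0=\Big(\frac1D\sum_s(\theta_s)_+^2\Big)^{1/2},\qquad F=\Big(\frac1D\sum_sM(\theta_s)^2\Big)^{1/2}.$$

**Lemma A.5** (Moments)**.** *We have $F_0\le C\|\theta\|_2$ and $F\le C(1+\|\theta\|_2)$. For $\theta=Rg$ and $t\in[1,4]$, both $\mathbb E[F_0^t]$ and $\mathbb E[F^t]$ equal $\Lambda(t/2)R^t+O((1+R)^{t-1})$.*

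*Proof.* Let $S$ be the number of positive $\theta_s$. If $S=0$, then $F_0=R\sqrt Y=0$ and $F\le1$. Otherwise Fact A.2 gives $D\ge c$ and $|D-S|\le C\sum_se^{-\theta_s^2/4}$. This proves the first two bounds. It also shows that $F_0$ and $F$ differ from $R\sqrt Y$ by at most

$$C\Big(1+R\|g\|_2\sum_se^{-R^2g_s^2/4}\Big).$$

Their $t$-th powers differ from $(R\sqrt Y)^t$ by at most this quantity times $C(1+R)^{t-1}(1+\|g\|_2)^3$. Take expectations, using $\mathbb E[(1+\|g\|_2)^4e^{-R^2g_s^2/4}]\le C/R$. ∎

## B LOWER BOUND ON THE WIDTH

In this section the ensemble is not centered, and $h$ is an arbitrary nonzero vector with nonnegative entries.

### B.1 TECHNICAL LEMMAS

**Lemma B.1** (One step from any state)**.**

(a) *$\Pr[h'=0]\ge c\exp(-4B\log m/R^2)$.*

(b) *If some $g_s>0$, then $h'\ne0$. If in addition $R<\infty$, then $\mathbb E[R'^{-2}\mid g]\le F_0^{-2}$.*

(c) *For each constant $R_*$, with probability at least $c(R_*)>0$, the vector two layers later is nonzero and has ratio at least $R_*$.*

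*Proof.* If $\sigma=0$, the channels stay constant, and the next vector is nonzero exactly when some $g_s>0$. All claims follow in that case, so let $\sigma>0$.

(a) With probability at least $1/2$, all coordinates of $\xi$ are at most $2\sqrt{\log m}$. The layer then dies if every $g_s<-2\sqrt{\log m}/R$. Use independence and $\Pr[Z>t]\ge ce^{-t^2}$.

(b) Since $\langle\xi_s\rangle=0$, convexity gives $\langle h'^s\rangle\ge(\theta_s)_+$. Also $\sigma'^2\le\sum_s\langle(h'^s-M(\theta_s))^2\rangle$, and the right side has conditional expectation $D$.

(c) The variable $\langle(\xi_1)_+\rangle$ has mean $1/\sqrt{2\pi}$ and second moment at most $1/2$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $\langle(\xi_1)_+\rangle\ge c$ and $\sum_s\langle\xi_s^2\rangle\le CB$. These constants are absolute. Since $\phi$ is $1$-Lipschitz, $\sigma'^2\le\sum_s\langle\xi_s^2\rangle$. So on this event, $g_1>0$ implies

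$$R'\ge c_1\max\{1,Rg_1\},\qquad c_1=c/\sqrt B.$$

Apply this first with $g_1>0$, and then with $g_1\ge R_*/c_1^2$. ∎

**Lemma B.2** (Potential)**.** *There are a constant $R_*$ and a function $P$ of the hidden vector, with $0\le P\le C(\log m)^\gamma$, such that for every $h\ne0$,*

$$\mathbb E[P(h')]\ge P(h)+\mathbf 1[R\ge R_*].$$

*Proof.* **Part 1. Drift.** Let $\psi(R)=(R-A_1)_+^\kappa$, for a constant $A_1$ to be chosen. By convexity, $\psi(R)\ge R^\kappa-\kappa A_1R^{\kappa-1}$. For $R\ge 1$, Lemma A.5 gives

$$\mathbb E[\psi(F_0)]\ge R^\kappa-\big(C+\kappa A_1\Lambda(\gamma-\tfrac12)\big)R^{\kappa-1}-O_{A_1}(R^{\kappa-2}).$$

On the other hand, $\psi(R)=R^\kappa-\kappa A_1R^{\kappa-1}+O_{A_1}(R^{\kappa-2})$. Since $\Lambda(\gamma-\frac12)<1$, we can choose $A_1$ and then $R_*$ so that

$$\mathbb E[\psi(F_0)]\ge\psi(R)+1\qquad\text{for } R_*\le R<\infty. \tag{3}$$

**Part 2. Truncation.** Let $A=A_2\sqrt{\log m}$, where $A_2\ge\max\{1,R_*\}$ is a large constant. As a function of $R^{-2}$, $\psi$ is convex and nonincreasing. On $R^{-2}\in[0,A^{-2}]$, replace it by its tangent line at $A^{-2}$, and call the result $\psi_A$. This function is still convex and nonincreasing in $R^{-2}$. It equals $\psi$ for $R\le A$, and it is at most $\psi(A)+A\psi'(A)/2\le3A^\kappa$.

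For $R\le A$, the bound $F_0\le CR\|g\|_2$ gives

$$\mathbb E[\psi(F_0)-\psi_A(F_0)]\le\mathbb E[F_0^\kappa\mathbf 1_{F_0>A}]\le CA^\kappa e^{-cA^2/R^2}\le CA^\kappa\Pr[h'=0]. \tag{4}$$

The last step follows from Lemma B.1(a) once $A_2$ is large.

**Part 3. The potential.** Set $P(h)=\max\{\psi_A(R),\psi(R_*)\}$ for $h\ne0$. Set $P(0)=A_3A^\kappa$ for a large constant $A_3$. There are three cases.

- If $R<R_*$, then $P(h)$ is the minimum value of $P$, and the claim is immediate.
- If $R>A$, then $\Pr[h'=0]\ge c$. So $\mathbb E[P(h')]\ge cA_3A^\kappa\ge3A^\kappa+1$.
- Let $R_*\le R\le A$. When some $g_s>0$, Lemma B.1(b) and Jensen's inequality give $\mathbb E[P(h')\mid g]\ge\psi_A(F_0)$. The layer can die only when no $g_s$ is positive, and then $\psi_A(F_0)=0$. Hence $\mathbb E[P(h')]\ge\mathbb E[\psi_A(F_0)]+A_3A^\kappa\Pr[h'=0]$. By Eqs. (3) and (4), this is at least $\psi(R)+1$. ∎

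### B.2 PUTTING IT ALL TOGETHER

**Theorem B.3** (Second part of Theorem 1.1)**.** *For every input and every choice of $W_1$, we have $\Pr[\tau>L]\le2\exp(-cL/(\log m)^\gamma)$.*

*Proof.* Start from any nonnegative vector. Summing Lemma B.2 over the layers gives

$$\sum_\ell\Pr[h_\ell\ne0,\ R_\ell\ge R_*]\le C(\log m)^\gamma .$$

By Lemma B.1(c), the term with index $\ell+2$ is at least $c\Pr[h_\ell\ne0]$. So the expected remaining lifetime is at most $C(\log m)^\gamma$ from every state. By Markov's inequality, each run of $\lceil2C(\log m)^\gamma\rceil$ layers kills the input with conditional probability at least $1/2$. ∎

**Corollary B.4** (Formal version of Theorem 1.2)**.** *Let $\delta\in(0,1)$ and $L\ge C(\log m)^\gamma\log(2n/\delta)$. With probability at least $1-\delta$, there is a neighborhood of the initial $(W_1,\dots,W_{L-1})$, in the space of all matrices, on which $f(W,x_i)=0$ for all $i$, all $W_L$ and all $a$.*

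*Proof.* By Theorem B.3 and a union bound, every input dies by layer $L-1$. At the layer where an input dies, its pre-activations are almost surely nonzero, and hence strictly negative. They stay negative under small perturbations of the weights. ∎

When only the last layer is trained, one dead input with a nonzero label already prevents a fit. In that setting $\log(2n/\delta)$ can be replaced by $\log(2/\delta)$.

**Remark B.5** (Growing $B$)**.** The constants in this remark are absolute. By the proof of Lemma B.1(c), one layer gives $R\ge c/\sqrt B$ with probability at least $c$. If all $g_s\ge3$ and $\sum_s\langle\xi_s^2\rangle\le2B$, then $R'\ge2R$, and this has probability at least $c^B$. After $O(\log(2B\log m))$ such layers we have $R\ge2\sqrt{\log m}$, and the next layer dies with probability at least $c^B$. Hence $\mathbb E[\tau]\le(2B\log m)^{O(B)}$.

Conversely, each layer dies with probability at most $2^{-B}$. So for $m=\mathrm{poly}(L)$, survival of an input with probability $1/2$ requires $B=\Omega(\log L/\log\log L)$, and $B\ge\log_2(2L)$ suffices.

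## C SPECTRAL PROPERTIES OF THE HIDDEN LAYERS

This section covers both ensembles. We assume that $n\le m$ and that $m$ exceeds a large constant.

### C.1 PRELIMINARY

Let $\chi=\sum_s\alpha_1(\theta_s)^2/D\in[0,1]$. All $\theta_s\le0$ with probability at least $2^{-B}$. So Fact A.2 gives a constant $c_0>0$ with $\mathbb E[\chi]\le1-4c_0$ for every $R$. Fix $q\in(1,2]$ with $\|Z^2\|_{L^q}\le1+c_0$, and set

$$\eta=\frac{1-1/q}{5}\le\frac1{10},\qquad b=\eta\sqrt{\log m},\qquad\epsilon=m^{-3\eta/2}.$$

We call a spectrum *flat* if $\|p\|_q\le m^{-4\eta}$ and $\rho^*\le m^{-\eta}$. By Fact A.2, $\|\theta\|_\infty\le b$ implies $D\ge cm^{-\eta^2}$.

The dense first layer also has the form $\phi(\theta_s+\xi_s)$, with $\theta=0$ and $\xi_s$ white noise. This section never uses $\langle\xi_s\rangle=0$, so we can treat the first layer like the others. To do so, we assign to layer $0$ the values $R_0=0$, $p_0\equiv1/N$, $\rho_0^*=0$ and $K_0(i,i')=x_i^\top x_{i'}$. Note that $\|p_0\|_q=N^{-5\eta}\le Cm^{-4\eta-10\eta^2}$.

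### C.2 TECHNICAL LEMMAS

**Lemma C.1** (The nonlinear part is flatter)**.** *Let $\xi$ be a centered stationary Gaussian vector with unit variance and flat spectrum $p$. For any real $\theta$, let $Q=\sum_{r\ge2}\alpha_r(\theta)H_r$. Then*

$$\Big(\mathbb E\sum_k|\widehat{Q(\xi)}(k)|^{2q}\Big)^{1/q}\le Cm^{-4\eta-10\eta^2}.$$

*Proof.* Let $r_0=\lceil1/\eta\rceil$ and $Q_0=\sum_{r\ge r_0}\alpha_rH_r$. Since $r_0$ is a constant and $|\alpha_r|\le1$ for $r\geq 1$, it suffices to prove the bound for each $H_r$ with $2\le r<r_0$, and for $Q_0$.

**Part 1. Low degrees.** By Lemma A.1(b),

$$\mathbb E|\widehat{H_r(\xi)}(k)|^2=\widehat{\rho^r}(k)=p^{*r}(k).$$

Apply hypercontractivity to the real and imaginary parts. The left side of the lemma, for $H_r$, is then at most $C\|p^{*r}\|_q\le C\|p*p\|_q$.

Write $p*p=p_0+(p-p_0)*p$. Convolution with $p-p_0$ has norm at most $2$ on $\ell_1$. Its Fourier multipliers are $0$ and the numbers $\rho(j)$ with $j\ne0$, so its norm on $\ell_2$ is $\rho^*$. By Riesz–Thorin, its norm on $\ell_q$ is at most $2(\rho^*)^{2(1-1/q)}\le2m^{-10\eta^2}$. Therefore

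$$\|p*p\|_q\le N^{-5\eta}+2m^{-4\eta-10\eta^2}.$$

**Part 2. High degrees.** We have $\|Q_0(Z)\|_{L^2}\le1$. We also have $\|Q_0(Z)\|_{L^4}\le C$, because $Q_0$ is a centered $1$-Lipschitz function minus a polynomial with bounded degree and coefficients. Now

$$\sum_k|\widehat{Q_0(\xi)}(k)|^4=N^{-3}\sum_{j_1+j_2=j_3+j_4}\ \prod_{e=1}^4Q_0(\xi(j_e)).$$

At most $6N^2$ quadruples have a repeated index, and they contribute $O(1/N)$ in expectation.

Take four distinct indices, and let $t=3m^{-\eta}$. In law, we can write $\xi(j_e)=\sqrt t\,\zeta_e+\sqrt{1-t}\,\omega_e$. Here the $\omega_e$ are independent standard Gaussians, and $\zeta$ is an independent Gaussian vector with unit variances and correlations $\rho(j_e-j_{e'})/t$. Such a $\zeta$ exists because its covariance matrix is diagonally dominant.

Integrating out $\omega$ replaces each factor by $\sum_{r\ge r_0}\alpha_rt^{r/2}H_r(\zeta_e)$. By Hölder's inequality and hypercontractivity, the expected product is at most $(3t)^{2r_0}\le C/N$ in absolute value.

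So $\mathbb E\sum_k|\widehat{Q_0(\xi)}|^4\le C/N$, while Parseval gives $\mathbb E\sum_k|\widehat{Q_0(\xi)}|^2\le1$. By Hölder's inequality, $\mathbb E\sum_k|\widehat{Q_0(\xi)}|^{2q}\le CN^{-(q-1)}$. The $q$-th root of this bound is $CN^{-5\eta}$. ∎

**Lemma C.2** (Concentration)**.** *Suppose that all $n$ inputs have flat spectra. Condition on biases with $\|\theta_i\|_\infty\le b$ for all $i$. With probability at least $1-1/m$, the following hold for every input:*

(a) *$|\sigma'^2/D-1|\le\epsilon$ and $R'\le F+\epsilon(1+F)$.*

(b) *$\rho'^*\le\chi\rho^*+2\epsilon$.*

(c) *Every entry of $K'$ is within $\epsilon$ of the corresponding entry of*

$$\overline K=\sum_{s}\sum_{r\ge1}\Delta_{s,r}K^{\circ r}\Delta_{s,r},\qquad\Delta_{s,r}=\mathrm{diag}\big(\alpha_r(\theta_{i,s})/\sqrt{D_i}\big)_{i\in[n]}.$$

*Moreover, $\lambda_{\min}(\overline K)\ge\lambda_{\min}(K)$.*

*Proof.* Put $X_i^s=(h_i'^s-M(\theta_{i,s}))/\sqrt{D_i}$, and use the norm $|X|^2=\sum_s\langle(X^s)^2\rangle$. Then $\mathbb E|X_i|^2=1$.

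Write all the $\xi_i$ as linear images of one standard Gaussian vector. The covariance matrix of $\xi_i$ has eigenvalues $Np_i(k)$. So $X_i$ is Lipschitz in that vector, with constant

$$\sqrt{\|p_i\|_\infty/D_i}\le\beta:=Cm^{-2\eta+\eta^2/2}.$$

Apply Lemma A.1(a) to the averages $\langle X_i^s\rangle$ and to the norms $|X_i+X''|$, where $X''$ is zero, a cyclic shift of $X_i$, or some $X_{i'}$. There are $O(m^2)$ such quantities. With probability at least $1-1/m$, each average is $O(\beta\log m)$, and each norm is within $O(\beta\log m)$ of its root mean square.

By polarization, the corresponding inner products are within $O(\beta\log m)=o(\epsilon)$ of their expectations. This remains true after the channel averages are subtracted. Together with Lemma A.1(b), this proves (a) and (c). It also gives, for $j\ne0$,

$$|\rho'(j)|\le\frac1D\sum_s\sum_{r\ge1}\alpha_r(\theta_s)^2|\rho(j)|^r+\epsilon\le\chi\rho^*+(\rho^*)^2+\epsilon,$$

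which proves (b).

Finally, $K$ is positive semidefinite with unit diagonal, so $K^{\circ r}\succeq\lambda_{\min}(K)I$ by Lemma A.1(d). The last claim follows from $\sum_{s,r}\Delta_{s,r}^2=I$. ∎

We call a layer *regular* if all $\|\theta_i\|_\infty\le b$ and conclusions (a)–(c) hold. The output of a regular layer is nonzero and has $R'\le C\sqrt{\log m}$.

**Lemma C.3** (Drift)**.** *Suppose that all inputs have flat spectra, and let $\mathcal G$ be the event that the next layer is regular. For each input,*

$$\mathbb E[\|p'\|_q\mathbf 1_{\mathcal G}]\le(1-c_0)\|p\|_q+Cm^{-4\eta-9\eta^2}, \tag{5}$$

$$\mathbb E[\rho'^*\mathbf 1_{\mathcal G}]\le(1-c_0)\rho^*+2\epsilon. \tag{6}$$

*In the uncentered ensemble, $\Psi(R)=R^\kappa+A_4R^{\kappa-1}$ satisfies, for a large constant $A_4$,*

$$\mathbb E[\Psi(R')\mathbf 1_{\mathcal G}]\le\Psi(R)+C-cb^\kappa\Pr[\|\theta\|_\infty>b]. \tag{7}$$

*Proof.* Eq. (6) follows from Lemma C.2(b) and $\mathbb E[\chi]\le1-4c_0$.

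For Eq. (5), let $Q_s$ be the nonlinear part of $\phi(\theta_s+\cdot)$, as in Lemma C.1. At every frequency $k$,

$$\sigma'^2p'(k)\le(1+c_0)\sum_s\alpha_1(\theta_s)^2|\widehat{\xi_s}(k)|^2+C\sum_s|\widehat{Q_s(\xi_s)}(k)|^2.$$

The real and imaginary parts of $\widehat{\xi_s}(k)$ are centered Gaussians whose variances sum to $p(k)$. So $|\widehat{\xi_s}(k)|^2$ has $L^q$ norm at most $(1+c_0)p(k)$. Condition on the biases, and take the $L^q$ norm jointly in $\xi$ and $k$. Minkowski's inequality and Lemma C.1 give

$$\mathbb E[\sigma'^2\|p'\|_q\mid\theta]\le(1+c_0)^2\chi D\,\|p\|_q+Cm^{-4\eta-10\eta^2}.$$

On $\mathcal G$ we have $\sigma'^2\ge D/(1+c_0)$ and $D\ge cm^{-\eta^2}$. Divide, average over $\theta$, and use $(1+c_0)^3(1-4c_0)\le1-c_0$.

For Eq. (7), Lemma A.5 gives

$$\mathbb E[\Psi(F)]\le R^\kappa+\big(C+A_4\Lambda(\gamma-\tfrac12)\big)R^{\kappa-1}+O_{A_4}(1+R^{\kappa-2}).$$

For large $A_4$, the right side is at most $\Psi(R)+C$. On $\mathcal G$ we have $F\le C\sqrt{\log m}$, so Lemma C.2(a) gives $\Psi(R')\le\Psi(F)+1$.

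The event $\|\theta\|_\infty>b$ is disjoint from $\mathcal G$. Given this event, all $\theta_s$ are positive with probability $2^{-B}$, and then $F\ge b/\sqrt B$. So the event contributes at least $cb^\kappa\Pr[\|\theta\|_\infty>b]$ to $\mathbb E[\Psi(F)]$. Subtracting this contribution proves Eq. (7). ∎

### C.3 PUTTING IT ALL TOGETHER

Let $\mathcal E_\ell$ be the event that layers $1,\dots,\ell$ are regular and that all their outputs have flat spectra.

**Theorem C.4.** *We have $\Pr[\mathcal E_L]\ge1-CnLm^{-\eta^2}-\pi$, where*

- *$\pi=CL/(\log m)^\gamma$ if $B=1$,*
- *$\pi=CnL/(\log m)^\gamma$ if $B>1$,*
- *$\pi=0$ in the centered ensemble.*

*On $\mathcal E_L$, every $\ell\in[L]$ satisfies $\lambda_{\min}(K_\ell)\ge\lambda-nL\epsilon$.*

*Proof.* We bound the probability of each way in which the first failure can occur.

**Part 1. Concentration.** By Lemma C.2, this accounts for probability at most $L/m$.

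**Part 2. Flatness.** Let $\mathcal E_\ell^-$ be the event that $\mathcal E_{\ell-1}$ holds and layer $\ell$ is regular, so that $\mathcal E_\ell\subseteq\mathcal E_\ell^-$. Fix an input. Iterating Eqs. (5) and (6) from layer $0$ gives, uniformly in $\ell$,

$$\mathbb E[\|p_\ell\|_q\mathbf 1_{\mathcal E_\ell^-}]\le Cm^{-4\eta-9\eta^2},\qquad\mathbb E[\rho_\ell^*\mathbf 1_{\mathcal E_\ell^-}]\le Cm^{-3\eta/2}.$$

Markov's inequality and a union bound give $\Pr[\mathcal E_\ell^-\setminus\mathcal E_\ell]\le Cnm^{-\eta^2}$.

**Part 3. Large bias.** This failure cannot occur in the centered ensemble. Otherwise, fix an input and sum Eq. (7) over the layers. Since $\Psi\ge0$ and $\Psi(0)=0$,

$$\sum_{\ell\le L}\Pr[\mathcal E_{\ell-1}\text{ and }\|\theta\|_\infty>b\text{ at layer }\ell]\le\frac{CL}{b^\kappa}\le\frac{CL}{(\log m)^\gamma}.$$

A union bound over the inputs settles the case $B>1$.

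If $B=1$, all inputs share the same scalar $g$, and Fact A.2 gives $F\le\theta_++C$. Let $\overline R=\max_iR_i$. Then $\max_i|\theta_i|=\overline R|g|$, and a regular layer has $\overline R'\le\overline Rg_++C$. The variable $\overline Rg_++C$ satisfies the moment estimate of Lemma A.5, since $\sqrt Y=g_+$. So the proof of Eq. (7) applies to $\overline R$, with this variable in place of $F$, and no union bound is needed.

**Part 4. Conditioning.** At the first layer, $\overline K$ is the correlation matrix that defines $\lambda$. By Lemma C.2, each regular layer lowers the least eigenvalue by at most $n\epsilon$. ∎

Taking $n=1$ proves the first part of Theorem 1.1, since $\mathcal E_L$ implies $\tau>L$. Bounded values of $m$ are covered by enlarging $C$.

## D CONVERGENCE ANALYSIS

**Theorem D.1** (Formal version of Theorem 1.3)**.** *Let $L\ge2$, $\lambda>0$, $\delta\in(0,1)$ and $m\ge(CnL/(\lambda\delta))^C$. Suppose that one of the three conditions of Theorem 1.3 holds. With probability at least $1-\delta$, iteration (2) is well defined for all $t$ and satisfies*

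$$\|f_{t+1}-y\|_2\le m^{-1/5}\|f_t-y\|_2.$$

*It uses $O(nm(d+n+L\log m))$ arithmetic operations for initialization and $O(n^2m)$ per iteration.*

*Proof.* **Part 1. Initialization.** The width condition gives $n\le m^{0.01}$. We claim that the following hold together with probability at least $1-\delta$.

(i) The Gram matrix of $v_1,\dots,v_n$ has least eigenvalue at least $m^{-0.01}$.

(ii) Each $W_L(0)v_i$ has at least $2m^{0.98}$ positive coordinates.

(iii) Each $W_L(0)v_i$ has at most $m^{0.75}$ coordinates in $[-m^{-0.8},m^{-0.8}]$.

(iv) $\|f_0-y\|_2\le m^{0.01}$.

By Theorem C.4, $\mathcal E_L$ has probability at least $1-\delta/2$.

For (i), split each $v_i$ into its channel averages and its centered part. These parts are orthogonal. So on $\mathcal E_L$, the least eigenvalue is at least $\lambda_{\min}(K_{L-1})/(1+\max_iR_{i,L-1}^2)\ge c\lambda/\log m$.

For (ii), regularity of layer $L$ gives $\sum_s\langle\phi(\theta_s+\xi_s)^2\rangle\ge\sigma'^2\ge cm^{-0.01}$. Except with probability $1/m$, every coordinate of $\theta_s+\xi_s$ is at most $4\sqrt{\log m}$, for all inputs. So at least $cm^{0.99}/\log m$ coordinates are positive.

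For (iii), condition on earlier layers satisfying $\mathcal E_{L-1}$, and on the biases. By Lemma A.4, each coordinate is Gaussian with variance $2/(m(1+R_{i,L-1}^2))\ge c/(m\log m)$. The expected count is thus at most $Cm^{0.7}\sqrt{\log m}$.

For (iv), the random signs in $a$ give $\mathbb E\|f_0-y\|_2^2\le2n$.

By Markov's inequality, the additional failure probability is $O(nm^{-0.02})\le\delta/2$.

**Part 2. Induction.** Suppose that the contraction holds before time $t$, and that each earlier step $t'$ moved every pre-activation by at most $m^{-0.96}\|f_{t'}-y\|_2$. By (iv), the total movement is at most $2m^{-0.95}<m^{-0.8}$. So only the coordinates counted in (iii) can have changed sign, and (ii) gives $\|u_i(t)\|_2^2\ge m^{0.98}$.

By (i) and Lemma A.1(d), $G_t\succeq m^{0.97}I$. Step $t$ therefore moves every pre-activation by at most

$$\|\nu_t\|_1\le\sqrt n\,m^{-0.97}\|f_t-y\|_2\le m^{-0.96}\|f_t-y\|_2.$$

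The total movement is still at most $2m^{-0.95}$.

By the definition of $\nu_t$, the linearized predictions after the step equal $y$. A neuron deviates from its linearization only if it changes sign, and then by at most its movement. So (iii) gives

$$\|f_{t+1}-y\|_2\le\sqrt n\,m^{0.75}m^{-0.96}\|f_t-y\|_2\le m^{-1/5}\|f_t-y\|_2.$$

**Part 3. Running time.** For each input, the first layer costs $O(md)$, and each later layer costs $O(m\log m)$ by the FFT. We compute the products $v_i^\top v_{i'}$ once and maintain the vectors $W_L(t)v_i$. Forming $G_t$, solving for $\nu_t$ and updating these vectors take $O(n^2m+n^3)=O(n^2m)$ operations. The change in $W_L$ is stored as $\sum_iw_iv_i^\top$, and updating the vectors $w_i$ costs $O(nm)$. ∎
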